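# Plug-in Tracking for Pure Exploration in Analytic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence identification with finitely many experiments whose laws depend analytically on a compact parameter. Examples are unstructured, generalized linear and low-rank bandits, and episodic Markov decision processes. Chernoff's rule for such problems plays the oracle allocation of the maximum likelihood estimate. It is normally supplemented with forced exploration, optimism or posterior sampling, and we ask when this is necessary. We prove that, for every such model, every tame question and almost every parameter, the unmodified rule stops after $O(\log(1/\delta))$ rounds, with an exponential tail. Its exact asymptotic cost is the characteristic time of a self-confirming belief. This cost is optimal whenever answering the question requires identifying the instance. In general, its expected excess is exponentially small in the number of initial pulls. To be optimal at every instance of every problem, the rule needs a forced-exploration schedule that grows faster than $\log t$, and every such schedule suffices. The obstruction is a Lai–Robbins bound for pure exploration. When two best Bernoulli arms tie, the plug-in rule supplies exactly half of the exploration that this bound requires, and posterior tracking supplies exactly the required amount.

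## 1 Introduction

In fixed-confidence pure exploration, a learner chooses experiments one at a time and must answer a question about an unknown instance with error probability at most $\delta$. Chernoff (1959) proposed estimating the instance by maximum likelihood and drawing the next experiment from the allocation that would be optimal if the estimate were true. He proved this plug-in rule asymptotically optimal when there are finitely many instances and every experiment distinguishes every two of them.

Bandit problems violate both assumptions. A badly estimated arm may receive little or no weight, so its estimate may never be corrected. Optimal algorithms therefore add a source of exploration. This can be forced pulls (Garivier and Kaufmann, 2016), optimism (Degenne et al., 2019), or a posterior draw in place of the estimate, as in the posterior tracking of Ariu and Komiyama (2026). These works show that each device is enough, but not where it is needed or in what amount. Our question is:

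*When does the plug-in rule explore enough by itself, and how much is missing when it does not?*

### 1.1 Contributions

We answer this for all compact analytic models with finitely many exponential-family experiments, and all tame questions with finitely many answers. The oracle allocation may be sparse, discontinuous or non-unique, and the parameter need not be identifiable.

First, at almost every instance, the rule collects evidence at a linear rate with no added exploration. We identify this rate. It is optimal for a broad class of questions, and it becomes optimal for all questions under any forced-exploration schedule that diverges, however slowly (Theorem 1).

Second, we determine the schedules that work for all problems. Divergence is necessary and sufficient for optimality at almost every instance. Growth faster than $\log t$ is necessary and sufficient for optimality at every instance (Theorem 2).

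Third, we identify what the posterior adds. Every algorithm with finite expected stopping times must explore at the Lai–Robbins rate at a tie (Theorem 3). At a two-way tie, posterior tracking attains this rate exactly and the plug-in rule attains half of it (Theorem 4).

The difficulty in the first result is that the estimate can approach the boundary between two answers. The rule may then keep trying to resolve a tie that does not exist. We use a Sard theorem to show that, at almost every instance, resolving such a tie forces the oracle to give constant weight to a neglected arm.

### 1.2 Related work

Albert (1961) and Kiefer and Sacks (1963) extend Chernoff's theory to infinite parameter sets, modifying the procedure to secure consistent estimation. Track-and-Stop forces about $\sqrt t$ pulls of every arm, both in best-arm identification and for general questions (Garivier and Kaufmann, 2016; Degenne and Koolen, 2019; Poiani et al., 2025). Barrier et al. (2022) point out that this rate lacks a justification. Degenne and Serré (2026) obtain optimal rates for very general distribution classes, using an algorithm built for that purpose.

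Rules without added exploration are known to work in particular problems. In the odd-arm problem of Vaidhiyan and Sundaresan (2018), the oracle weights are bounded away from zero. Jourdan et al. (2022) prove that a greedy top-two rule is $\beta$-optimal when the means are distinct. Garivier and Kaufmann (2016), Jourdan et al. (2022) and Bandyopadhyay et al. (2024) all observe that tied suboptimal arms harm greedy rules. Our regularity condition plays the role of distinct means for an arbitrary model and question.

Several ingredients are borrowed. Self-confirming beliefs are familiar from adaptive control (Borkar and Varaiya, 1979) and game theory (Fudenberg and Levine, 1993). Separating well-sampled arms from the others, and lower-bounding the oracle mass of the latter, follows Ariu and Komiyama (2026). Theorem 3 uses the change of measure of Lai and Robbins (1985), whose link with heavy tails was developed by Fan and Glynn (2024). The sufficiency of superlogarithmic schedules follows the usual concentration argument.

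Sections 2 and 3 describe the problem and the algorithm, and Section 4 states the results. Section 5 proves that the plug-in rule explores, and Section 6 derives its sample complexity. The appendices contain the geometric argument and the analysis of ties.

## 2 Setting

There are $K$ arms, or experiments. Arm $i$ returns independent observations from a regular minimal natural exponential family on $\mathbb R^{k_i}$. We index this family by its mean $\mu_i$, which ranges over an open convex set. We write $\eta_i(\mu_i)$ for the natural parameter and $d_i$ for the Kullback–Leibler divergence, or simply $d$ for Bernoulli arms.

An instance is $\mu=(\mu_1,\dots,\mu_K)$. For $S\subseteq[K]$, let $\mu_S=(\mu_i)_{i\in S}$. For $w$ in the simplex $\Delta_K$, let $w(S)=\sum_{i\in S}w_i$. The Euclidean norm is $|\cdot|$. After $t$ rounds, $N_i(t)$ is the number of pulls of arm $i$ and $\ell_t$ is the log-likelihood. The constants $c,C>0$ may change between occurrences.

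### 2.1 Models and questions

A set is *tame* if it is globally subanalytic, that is, definable in the o-minimal structure $\mathbb R_{\rm an}$ (van den Dries and Miller, 1996). Semialgebraic sets are tame. So are subsets of a compact box given by finitely many inequalities analytic near the box, and analytic images of compact tame sets.

A *problem* has two parts.

- **The model** is a set of instances $\Theta=\varphi(P)$. Here $P\subset\mathbb R^p$ is compact and tame with nonempty interior, and $\varphi$ is real analytic on a connected open set $\Omega\supset P$.
- **The question** is a family of disjoint, relatively open, tame sets $O_1,\dots,O_m\subset\Theta$, at least two of which are nonempty. Answer $j$ is correct on $O_j$. We assume that $\Lambda_j:=\Theta\setminus O_j$ is the closure of $\bigcup_{k\ne j}O_k$.

Instances in $O=\bigcup_jO_j$ are *solvable*, and they are dense in $\Theta$. "Almost every instance" means $\varphi(\xi)$ for Lebesgue-almost every $\xi\in P$.

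Taking $\varphi$ to be the identity gives unstructured, Lipschitz and unimodal bandits. Other choices give linear, generalized linear and low-rank bandits. Finite episodic decision processes with probabilities bounded away from zero also fit, whether fully or partially observed. There an arm is a deterministic policy and an observation is the indicator vector of a trajectory, with one coordinate dropped.

By compactness there are $c_1,c_2,c_3>0$ such that, for all $x,\lambda\in\Theta$ and all $i$,
$$c_1|x_i-\lambda_i|^2\le d_i(x_i,\lambda_i)\le c_2|x_i-\lambda_i|^2,\qquad |\eta_i(x_i)-\eta_i(\lambda_i)|\le c_3|x_i-\lambda_i|.\tag{1}$$

### 2.2 Oracle quantities

For $x\in\Theta$ and $w\in\mathbb R_+^K$, define
$$F_j(x,w)=\min_{\lambda\in\Lambda_j}\sum_i w_i\,d_i(x_i,\lambda_i).$$
This function is jointly continuous. In $w$ it is Lipschitz, homogeneous and superadditive. For $x\in O_j$, let
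$$C^\star(x)=\max_{w\in\Delta_K}F_j(x,w)>0,\qquad T^\star(x)=1/C^\star(x),$$
and let $\mathcal W(x)$ be the set of maximizers. For unsolvable $x$, let $\mathcal W(x)$ consist of all limits of allocations $w^n\in\mathcal W(x^n)$ with $x^n\in O$ and $x^n\to x$.

An algorithm is *$\delta$-correct* if, at every solvable instance, it stops with a wrong answer with probability at most $\delta$. The standard lower bound for such algorithms is $\liminf_{\delta\to0}\mathbb E_\mu[\tau_\delta]/\log(1/\delta)\ge T^\star(\mu)$ (Garivier and Kaufmann, 2016). An algorithm is *asymptotically optimal at $\mu$* if the corresponding $\limsup$ is at most $T^\star(\mu)$.

Two further notions concern a solvable instance $\mu\in O_j$.

- A set $S$ of arms is *sufficient* if no $\lambda\in\Lambda_j$ has $\lambda_S=\mu_S$.
- An instance $\theta\in O$ is *self-confirming* if some $w\in\mathcal W(\theta)$ is supported on $\{i:\theta_i=\mu_i\}$.

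## 3 Algorithm

A *schedule* is a nondecreasing function $f:\mathbb N\to\{0,1,2,\dots\}$ with $f(t)=O(t^\alpha)$ for some $\alpha<1$.

> **Algorithm 1: Plug-in tracking with schedule $f$**
>
> For $t=1,2,\dots$:
> 1. If $\min_iN_i(t-1)<f(t)$, pull a least-sampled arm. This is a *forced* round.
> 2. Otherwise choose $x_{t-1}\in\arg\max_\Theta\ell_{t-1}$ and $w_t\in\mathcal W(x_{t-1})$, and pull an arm drawn from $w_t$. This is a *free* round.
> 3. If $\max_j\Gamma_j(t)\ge\log(1/\delta)$, stop at $\tau_\delta=t$ and return a maximizing $j$.

### 3.1 Plug-in sampling rule

The choices in step 2 may be any measurable selections. The schedule $f\equiv0$ gives Chernoff's sampling rule, and $f\equiv n$ adds $n$ initial pulls of each arm. In the analysis the sampling rule runs forever, and $x_t$ denotes a maximum likelihood estimate at every time $t$. Let $N_i^0(t)$ count the free pulls of arm $i$. Then $0\le N_i(t)-N_i^0(t)\le f(t)$.

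### 3.2 Likelihood ratio and stopping rule

Fix a probability measure $\pi$ with full support on $\Theta$. It is used only for stopping. Set
$$\Gamma_j(t)=\log\int e^{\ell_t(\theta)}\,\pi(d\theta)-\max_{\lambda\in\Lambda_j}\ell_t(\lambda).$$

**Lemma 1 (Correctness).** *Algorithm 1 is $\delta$-correct.*

*Proof.* If $j$ is wrong, then $\mu\in\Lambda_j$, so $e^{\Gamma_j(t)}\le\int e^{\ell_t(\theta)-\ell_t(\mu)}\pi(d\theta)$. The right side is a nonnegative martingale of mean one that does not depend on $j$. Apply Ville's inequality. ∎

## 4 Main Results

We first state the sample-complexity results, then the results on ties, and finally the three propositions behind Theorem 1.

### 4.1 Sample complexity and the need for forced exploration

**Theorem 1 (The plug-in rule at almost every instance).** *In every problem, almost every instance $\mu$ is solvable and has the following properties for every schedule $f$, including $f\equiv0$.*

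1. *There are $c,C>0$ such that $\mathbb P_\mu(\tau_\delta>t)\le Ce^{-ct}$ for all $\delta\in(0,1)$ and all $t\ge C\log(1/\delta)$.*
2. *As $\delta\to0$, the ratio $\tau_\delta/\log(1/\delta)$ converges almost surely, and in $L^q$ for every $q<\infty$, to a limit $T_\infty\ge T^\star(\mu)$. Almost surely, $T_\infty=T^\star(\theta)$ for some self-confirming $\theta$.*
3. *There are $c',C'>0$, independent of $f$, such that*
$$T^\star(\mu)\le\lim_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{\log(1/\delta)}\le T^\star(\mu)+C'\exp\Big(-c'\sup_tf(t)\Big).$$

**Corollary 1 (Optimality with no added exploration).** *With $f\equiv0$, Algorithm 1 is asymptotically optimal at almost every $\mu$ that is identified by each of its sufficient sets. This condition means that, for each sufficient $S$, no other $\theta\in\Theta$ has $\theta_S=\mu_S$. It covers almost every instance in the following cases, where $J$ is a compact interval of means.*

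- *(a) The model is $J^K$, and the question is the best arm, the $k$ best arms, the full ranking, or the set of arms above a threshold interior to $J$.*
- *(b) The question is the best arm, and $\mu_i=g(\langle z_i,\xi\rangle)$ with $g$ analytic and strictly increasing. The $z_i$ are distinct, their differences span $\mathbb R^p$, and $P$ is the centered ball of radius $B$. The instance satisfies $|\xi|\le c_zB$, where $c_z>0$ depends only on the $z_i$.*
- *(c) The question is the optimal policy of a tabular episodic Markov decision process with step-dependent parameters. Rewards are Bernoulli with means in $J$, and initial and transition probabilities are bounded below. All action gaps of the instance are smaller than the distance from its mean rewards to the endpoints of $J$.*

**Theorem 2 (The schedules that work).** *Fix a schedule $f$.*

1. *Algorithm 1 is asymptotically optimal at almost every instance of every problem if and only if $f(t)\to\infty$.*
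2. *It is asymptotically optimal at every solvable instance of every problem if and only if $f(t)/\log t\to\infty$.*

*Moreover, suppose that $f$ is unbounded and $\liminf f(t)/\log t<\infty$. Then three-armed Bernoulli best-arm identification has a solvable instance at which this sampling rule gives $\mathbb E_\mu[\tau]=\infty$, for every $\delta<1/2$ and every $\delta$-correct stopping rule.*

### 4.2 Exploration at ties

**Theorem 3 (A Lai–Robbins bound for pure exploration).** *Let $\lambda\in\Theta$ be unsolvable and let $\mu$ be solvable. Every $\delta$-correct algorithm has $\mathbb P_\lambda(\tau=\infty)\ge1-2\delta$. If also $\mathbb E_\mu[\tau]<\infty$, then $\mathbb P_\lambda$-almost surely on $\{\tau=\infty\}$,*
$$\liminf_{t\to\infty}\frac1{\log t}\sum_iN_i(t)\,d_i(\lambda_i,\mu_i)\ge1.$$

Consider Bernoulli best-arm identification with $K\ge3$, at an instance $\lambda\in(0,1)^K$ satisfying
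$$\lambda_1=\lambda_2=v>\max_{i\ge3}\lambda_i.\tag{2}$$
Apply Theorem 3 with $\mu$ obtained by raising arm $i\ge3$ just above $v$. An algorithm whose expected stopping time is finite at every solvable instance must then satisfy $\liminf N_i(t)/\log t\ge1/d(\lambda_i,v)$ on $\{\tau=\infty\}$.

Posterior tracking is such an algorithm (Ariu and Komiyama, 2026). It uses independent Beta priors with positive integer parameters and pulls each arm once. In each later round it draws $\theta$ from the posterior and pulls an arm drawn from the oracle allocation of $\theta$.

**Theorem 4 (What the posterior adds).** *Under (2), the following limits hold almost surely for every $i\ge3$ when the sampling rules run forever.*

1. *For Algorithm 1 with an unbounded schedule, on a cube $J^K$ containing $\lambda$ in its interior,*
$$\frac{N_i^0(t)}{\log t}\to\frac1{2\,d(\lambda_i,v)}.$$
2. *For posterior tracking,*
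$$\frac{N_i(t)}{\log t}\to\frac1{d(\lambda_i,v)}.$$

Near a tie, the oracle weight of arm $i$ is proportional to the squared gap between the two leaders. Averaging over the posterior adds the posterior variance to the squared estimated gap, and the two terms contribute equally over time. This doubling brings the plug-in rule exactly to the lower bound. Appendix B proves Theorems 3 and 4.

### 4.3 From regularity to linear evidence

**Definition 1 (Regular instance).** An instance $\mu\in\Theta$ is *regular* if the following holds for every nonempty $S\subseteq[K]$, every $A\in\{\Theta,\Lambda_1,\dots,\Lambda_m\}$ and every $\theta\in A$ with $\theta_S=\mu_S$. There are $L,\rho>0$ such that, whenever $\lambda\in A$, $x\in\Theta$, $|\lambda-\theta|\le\rho$ and $|x_S-\mu_S|\le\rho$, some $\lambda'\in A$ satisfies
$$\lambda'_S=x_S,\qquad|\lambda'-\lambda|\le L\,|\lambda_S-x_S|.$$

In words, a point of $A$ that nearly matches $x$ on $S$ can be adjusted to match it exactly, at proportional cost.

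A regular instance is solvable. Indeed, taking $S=[K]$ shows that it is interior, relative to $\Theta$, to each $\Lambda_j$ that contains it. Since $O$ is dense, it cannot belong to all of them.

**Proposition 1 (Regularity is generic).** *Almost every instance is regular.*

**Proposition 2 (Escape from insufficient sets).** *Let $\mu$ be regular. There is $\kappa\in(0,1]$ such that, for every $S$ that is not sufficient, every $x\in\Theta$ with $|x_S-\mu_S|\le\kappa$ and every $w\in\mathcal W(x)$, we have $w(S^c)\ge\kappa$.*

**Proposition 3 (Linear evidence).** *Let $\mu$ be regular and let $f$ be any schedule. There are $c,C>0$ such that, for each $t$, with probability at least $1-Ce^{-ct}$, the set $\{i:N_i(t)\ge ct\}$ is sufficient and $\max_j\Gamma_j(t)\ge ct$.*

Proposition 1 is proved in Appendix A. We prove the conclusions of Theorem 1 at every regular instance.

## 5 Sufficient Exploration under Plug-in Tracking

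In Sections 5 and 6, $\mu\in O_{j^\star}$ is the true instance and $F=F_{j^\star}$.

### 5.1 Escape from insufficient sets

*Proof of Proposition 2.* The claim is trivial for $S=\emptyset$. Suppose it fails for some nonempty insufficient $S$. Then there are $x^n\in\Theta$ and $w^n\in\mathcal W(x^n)$ with $x^n_S\to\mu_S$ and $w^n(S^c)\to0$.

By the definition of $\mathcal W$ we may take $x^n\in O$. Along a subsequence, all $x^n$ lie in one set $O_j$, $x^n\to\theta$ and $w^n\to w$. Thus $\theta_S=\mu_S$ and $w(S)=1$.

*Case 1: $\theta\in O_j$.* By continuity, $F_j(\theta,w)=C^\star(\theta)>0$. However, some $\lambda\in\Lambda_j$ has $\lambda_S=\mu_S$. If $j=j^\star$, this is the insufficiency of $S$. Otherwise take $\lambda=\mu$. This $\lambda$ gives $F_j(\theta,w)=0$, a contradiction.

*Case 2: $\theta\in\Lambda_j$.* Let $\lambda^n$ be a point of $\Lambda_j$ nearest to $x^n$, and let $h_n=|x^n-\lambda^n|>0$. Then $h_n\to0$ and $\lambda^n\to\theta$. The uniform allocation and (1) give
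$$C^\star(x^n)\ge c_1h_n^2/K.$$
For large $n$, regularity provides $\lambda'\in\Lambda_j$ with $\lambda'_S=x^n_S$ and $|\lambda'-x^n|\le(1+L)h_n$. Only arms outside $S$ distinguish $\lambda'$ from $x^n$, so
$$C^\star(x^n)=F_j(x^n,w^n)\le w^n(S^c)\,c_2(1+L)^2h_n^2.$$
The factor $h_n^2$ cancels between the two bounds. Hence $w^n(S^c)\ge c_1/(Kc_2(1+L)^2)$, again a contradiction. ∎

### 5.2 Likelihoods and pull counts

Let $m_i(n)$ be the sum of the first $n$ observations of arm $i$, minus $n\mu_i$. For $\lambda\in\Theta$,
$$\ell_t(\mu)-\ell_t(\lambda)=\sum_iN_i(t)\,d_i(\mu_i,\lambda_i)+\sum_i\big\langle m_i(N_i(t)),\,\eta_i(\mu_i)-\eta_i(\lambda_i)\big\rangle.\tag{3}$$
The last sum is bounded in absolute value by
$$R(t):=c_3\operatorname{diam}(\Theta)\sum_i\max_{n\le t}|m_i(n)|.$$
Since $\ell_s(x_s)\ge\ell_s(\mu)$, we obtain
$$c_1\sum_iN_i(s)\,|x_{s,i}-\mu_i|^2\le R(t)\qquad(s\le t).\tag{4}$$

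Let $\zeta(t)=-\log\int e^{-c_2t|\theta-\mu|^2}\pi(d\theta)$. This is $o(t)$ because $\pi$ has full support. By (3), the quantity $\log\int e^{\ell_t(\theta)-\ell_t(\mu)}\pi(d\theta)$ lies in $[-R(t)-\zeta(t),R(t)]$. Also, $\ell_t(\mu)-\max_{\Lambda_j}\ell_t$ is within $R(t)$ of $F_j(\mu,N(t))$, which vanishes for $j\ne j^\star$. Therefore
$$\Big|\max_j\Gamma_j(t)-F(\mu,N(t))\Big|\le2R(t)+\zeta(t).\tag{5}$$

Put $w_s=0$ in forced rounds, and define
$$\Psi(t)=\sum_{s\le t}w_s,\qquad D(t)=\max_i\max_{s\le t}|N_i(s)-\Psi_i(s)|.$$
The process $N_i^0-\Psi_i$ is a martingale with bounded increments, and $f(t)=o(t)$. The Azuma and Chernoff inequalities give, for every $\varepsilon>0$,
$$\mathbb P_\mu\big(R(t)+D(t)>\varepsilon t\big)\le C_\varepsilon e^{-c_\varepsilon t}.\tag{6}$$
In particular, $R(t)+D(t)=o(t)$ almost surely.

We also use Lévy's extension of the Borel–Cantelli lemma (Williams, 1991, §12.15). It says that, almost surely, the count of a sequence of adapted events and the sum of their conditional probabilities are both bounded, or both diverge with ratio tending to one. This applies to $N_i^0$ and $\Psi_i$.

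### 5.3 Linear growth of the evidence

*Proof of Proposition 3.* Define
$$\gamma=\frac{\kappa}{5K(K+1)},\qquad\Delta=\min_{S\text{ sufficient}}\ \min_{\lambda\in\Lambda_{j^\star}}\sum_{i\in S}d_i(\mu_i,\lambda_i),\qquad\varepsilon=\gamma\min\{1,c_1\kappa^2,\Delta/4\}.$$
Compactness gives $\Delta>0$. By (6), it is enough to consider large $t$ and the event $R(t)+D(t)\le\varepsilon t$.

For $k=0,\dots,K+1$, let $t_k=k\lfloor t/(K+1)\rfloor$ and $S_k=\{i:N_i(t_k)\ge\gamma t\}$. These $K+2$ sets are nested, so $S_k=S_{k+1}=:S$ for some $k$. By (4), every $s\in[t_k,t]$ satisfies $|x_{s,S}-\mu_S|\le\kappa$.

Suppose $S$ is not sufficient. The block $(t_k,t_{k+1}]$ contains at least $\lfloor t/(K+1)\rfloor-Kf(t)\ge t/(2K+2)$ free rounds. Proposition 2 applies to each of them, so
$$\sum_{i\notin S}\Psi_i(t_{k+1})\ge\frac{\kappa t}{2K+2}=\frac52K\gamma t.$$
But each $i\notin S$ has $\Psi_i(t_{k+1})\le N_i(t_{k+1})+D(t)\le2\gamma t$, a contradiction.

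Thus $S$ is sufficient, and $F(\mu,N(t))\ge\gamma\Delta t$. By (5), $\max_j\Gamma_j(t)\ge\gamma\Delta t/4$ for large $t$. Every superset of a sufficient set is sufficient, so the proposition follows. ∎

## 6 From Exploration to Sample Complexity

### 6.1 The limiting rate

**Lemma 2 (Consistency under unbalanced sampling).** *Let $\mu$ be regular. Consider a sequence of data sets in which the arms of $S$ have been pulled and their empirical means converge to $\mu_S$. Assume either that $S=[K]$, or that the counts in $S$ diverge while the data outside $S$ stay fixed. Then the maximum likelihood estimates satisfy $x^n_S\to\mu_S$.*

*Proof.* Otherwise, along a subsequence, $x^n\to\theta$ and $S'=\{i\in S:\theta_i=\mu_i\}$ is a proper subset of $S$. Regularity with $A=\Theta$, applied at the point $\mu$, gives $\lambda^n\in\Theta$ with $\lambda^n_{S'}=x^n_{S'}$ and $\lambda^n\to\mu$. If $S'$ is empty, take $\lambda^n=\mu$.

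Consider the log-likelihood of $\lambda^n$ minus that of $x^n$. Arms in $S'$ contribute zero. Each $i\in S\setminus S'$ contributes $N_i^n\,(d_i(\mu_i,\theta_i)+o(1))$, where $d_i(\mu_i,\theta_i)>0$. Arms outside $S$, if there are any, contribute $O(1)$. In either case the difference is eventually positive, contradicting the choice of $x^n$. ∎

Let $S_\infty$ be the set of arms pulled infinitely often. For nonempty $S$, let
$$C^\star_S=\max\{F(\mu,w):w\in\Delta_K,\ w(S)=1\}\le C^\star(\mu).$$
This is positive when $S$ is sufficient.

**Lemma 3 (The limit is self-confirming).** *Let $\mu$ be solvable and write $S=S_\infty$. Almost surely on the event that $S$ is sufficient and $x_{t,S}\to\mu_S$, we have $\tau_\delta/\log(1/\delta)\to1/C_S^\star$. On that event, every limit point $\theta$ of $x_{t-1}$ along free rounds is self-confirming and has $C^\star(\theta)=C^\star_S$.*

*Proof.* Every limit point of $x_t$ agrees with $\mu$ on $S$, and hence lies in $O_{j^\star}$. So $x_t\in O_{j^\star}$ eventually. Testing with allocations supported on $S$ gives $C^\star(x_t)\ge C_S^\star-o(1)$.

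Lévy's lemma gives $w_t(S^c)\to0$. Along free rounds we therefore have
$$C^\star(x_{t-1})=F(x_{t-1},w_t)=F(\mu,w_t)+o(1)\le C_S^\star+o(1).$$
Thus both $C^\star(x_{t-1})$ and $F(\mu,w_t)$ tend to $C_S^\star$ along free rounds. A limit point $(\theta,w)$ of $(x_{t-1},w_t)$ has $w\in\mathcal W(\theta)$, $w(S)=1$ and $\theta_S=\mu_S$. This proves the claim about $\theta$.

Superadditivity gives $F(\mu,\Psi(t))\ge C_S^\star t-o(t)$. Since $D(t)=o(t)$, the same holds for $F(\mu,N(t))$. The counts outside $S$ are bounded, so also $F(\mu,N(t))\le C^\star_St+O(1)$. By (5), $\max_j\Gamma_j(t)/t\to C_S^\star>0$. The first passage time over the level $\log(1/\delta)$ is therefore asymptotic to $\log(1/\delta)/C_S^\star$. ∎

### 6.2 Almost every instance

*Proof of Theorem 1.* By Proposition 1 we may assume that $\mu$ is regular.

*Part 1.* If $\tau_\delta>t\ge c^{-1}\log(1/\delta)$, then $\max_j\Gamma_j(t)<ct$. Apply Proposition 3.

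*Part 2.* Proposition 3 and the Borel–Cantelli lemma show that $S_\infty$ is almost surely sufficient. Lemma 2 and the strong law give $x_{t,S_\infty}\to\mu_{S_\infty}$. Lemma 3 now gives the almost sure statements, with
$$T_\infty=1/C^\star_{S_\infty}.\tag{7}$$
Part 1 bounds every moment of $\tau_\delta/\log(1/\delta)$ uniformly over $\delta\le1/2$, which gives convergence in $L^q$.

*Part 3.* There are finitely many numbers $C_S^\star$, and $C^\star$ is continuous at $\mu$. So there is $\rho>0$ such that $|\theta-\mu|\le\rho$ and $C^\star(\theta)=C_S^\star$ together imply $C_S^\star=C^\star(\mu)$.

By Lemma 2 with $S=[K]$, there is $\varepsilon>0$ with the following property. If all arms have been pulled and all empirical means are within $\varepsilon$ of the truth, then the estimate is within $\rho$ of $\mu$, whatever the counts are.

Fix an integer $n$ with $1\le n\le\sup f$. There are infinitely many free rounds, so each arm eventually has at least $n$ pulls. With probability at least $1-Ce^{-cn}$, we have $|m_i(k)|\le\varepsilon k$ for all $i$ and all $k\ge n$. On that event the limit point $\theta$ in Lemma 3 is within $\rho$ of $\mu$, so $T_\infty=T^\star(\mu)$.

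Finally, (7) bounds $T_\infty$ by a constant independent of $f$. Taking expectations proves the claim, including the case $f\equiv0$. If $f$ is unbounded, let $n\to\infty$. ∎

*Remark.* The stopping statistic enters this proof only through (5). The generalized likelihood ratio satisfies (5) with $\zeta=0$. Hence Parts 2 and 3 also hold for that statistic, with any threshold $b(\delta)+g(t)$ such that $b(\delta)\sim\log(1/\delta)$ and $g(t)=o(t)$. The random draw in step 2 enters only through (6) and Lévy's lemma. It can therefore be replaced by cumulative tracking, which keeps $N_i^0-\Psi_i$ bounded.

*Proof of Corollary 1.* Let $\theta\in O_j$ be self-confirming with allocation $w$, and let $S$ be the support of $w$. Since $F_j(\theta,w)>0$, no point of $\Lambda_j$ agrees with $\theta_S=\mu_S$ on $S$. Hence $j=j^\star$ and $S$ is sufficient. The hypothesis gives $\theta=\mu$, and Theorem 1 applies. It remains to check the examples.

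In (a), at an interior instance, changing any single mean can change the answer. So only $[K]$ is sufficient.

In (b), if $(z_i)_{i\in S}$ spans $\mathbb R^p$, then $\mu_S$ determines $\xi$. Otherwise choose a unit vector $y$ orthogonal to these features. Because the differences span, some $k$ has $|\langle z_{j^\star}-z_k,y\rangle|\ge c_0$, where $c_0>0$ depends only on the features. Moving $\xi$ along $\pm y$ by at most $|z_{j^\star}-z_k||\xi|/c_0$ ties arms $j^\star$ and $k$ without changing $\mu_S$. For small $c_z$ this move stays in $P$, so $S$ is not sufficient.

In (c), suppose some step–state–action triple is used by no policy in $S$. Moving its mean reward changes the optimal action at that step and state without changing $\mu_S$, so $S$ is not sufficient. If every triple is used, the trajectory laws of the policies in $S$ determine all trajectory laws. ∎

### 6.3 Necessary and sufficient schedules

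*Proof of Theorem 2.* **Unbounded schedules suffice almost everywhere.** This is Part 3 of Theorem 1.

**Bounded schedules fail.** Take two Bernoulli arms with $\Theta=[1/4,3/4]^2$, and ask whether $\max(\mu_1,\mu_2)>1/2$. Let $\mu$ be regular with $1/2<\mu_2<\mu_1$, so that $T^\star(\mu)=1/d(\mu_1,1/2)$.

Consider an estimate $(1/4,y)$. If $y<1/2$, the oracle equalizes $w_1d(1/4,1/2)$ and $w_2d(y,1/2)$, so $w_2\ge1/2$. If $y\ge1/2$, then $w_2=1$.

Let $n=\sup f$. With positive probability, the first $n+1$ rewards of arm 1 are zero, arm 2 is pulled in one of the first two rounds, and all running means of arm 2 exceed $1/2$. On this event arm 1 receives at most one free pull, so (7) gives $T_\infty=1/d(\mu_2,1/2)>T^\star(\mu)$. Since $T_\infty\ge T^\star(\mu)$ always, the algorithm is suboptimal on a set of instances of positive measure.

**Superlogarithmic schedules suffice everywhere.** Let $\mu$ be any solvable instance and put $g=f(\lfloor t/4\rfloor)$. For large $t$ there is a free round in $(t/4,t/2]$, so $N_i(s)\ge g$ for all $i$ and all $s\in[t/2,t]$. From (1), (3) and the Cauchy–Schwarz inequality,
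$$g\,|x_s-\mu|^2\le\sum_iN_i(s)|x_{s,i}-\mu_i|^2\le\Big(\frac{c_3}{c_1}\Big)^2\sum_i\max_{g\le n\le t}\frac{|m_i(n)|^2}{n}.$$
For $u\le1$, the Chernoff bound gives $\mathbb P(|m_i(n)|>nu)\le Ce^{-cnu^2}$. Apply it with $u=\varepsilon\sqrt{g/n}$ for small $\varepsilon$. For every $\rho>0$ we get
$$\mathbb P_\mu\Big(\max_{t/2\le s\le t}|x_s-\mu|>\rho\Big)\le Ct\,e^{-c_\rho g}.$$
The right side decays faster than every power of $t$. Hence $x_t\to\mu$ almost surely, and Lemma 3 gives $\tau_\delta/\log(1/\delta)\to T^\star(\mu)$.

Choose $\rho$ so that $|x-\mu|\le\rho$ and $w\in\mathcal W(x)$ imply $F(\mu,w)\ge C^\star(\mu)/2$. Outside the event just bounded, $F(\mu,\Psi(t))\ge tC^\star(\mu)/5$ for large $t$. By (5) and (6), for every $q$ we have $\mathbb P_\mu(\tau_\delta>t)\le C_qt^{-q}$ whenever $t\ge6T^\star(\mu)\log(1/\delta)$. This gives uniform integrability, and hence convergence of the expectations.

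**Other unbounded schedules fail somewhere.** Let $h=\liminf f(t)/\log t<\infty$, and consider Bernoulli best-arm identification on $[1/4,3/4]^3$. Put $v=1/2$. Choose $y\in(1/4,v)$ with $h\,d(y,v)<1/2$. Then choose $u\in(v,3/4)$ so close to $v$ that
$$\Big(h+\frac1{2d(y,v)}\Big)d(y,u)<1.$$
Let $\lambda=(v,v,y)$ and $\mu=(v,v,u)$. Since $N_3\le N_3^0+f$, Theorem 4 gives $\liminf N_3(t)d(y,u)/\log t<1$ almost surely under $\lambda$. For $\delta<1/2$, Theorem 3 then forces $\mathbb E_\mu[\tau]=\infty$. ∎

## 7 Limitations

The constants in Theorem 1 come from compactness. They are not explicit, and they need not be uniform near irregular instances. We assume exact likelihood maximization and exact oracle allocations, and we make no claim of computational efficiency.

The proofs need finitely many arms, a compact model and a unique correct answer. Analyticity on a connected domain ensures that each set of arms has a constant generic rank, so unions of unrelated models are not covered. We show that regularity is sufficient, but not that it is necessary. Theorem 4 concerns only two-way ties between Bernoulli arms.

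## 8 Conclusion

At almost every instance of an analytic model, Chernoff's rule explores enough to answer the question. Its only first-order loss comes from self-confirming beliefs, and initial sampling reduces that loss exponentially. Covering the remaining null set requires more than logarithmic forced exploration. At two-way ties in best-arm identification, replacing the estimate by a posterior draw doubles the exploration and meets the minimum that any algorithm with finite expected stopping times must supply.

It remains open to make the constants explicit in terms of the distance to the irregular set, to allow continuous sets of experiments, and to find the exploration rates at ties of three or more arms.

## A Proof of Proposition 1

We use the following standard facts (van den Dries and Miller, 1996).

- A tame set is a finite disjoint union of tame cells.
- On a cell of dimension $r$, some coordinate projection to $\mathbb R^r$ is injective and has open image.
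- The frontier $\overline\Sigma\setminus\Sigma$ of a cell has smaller dimension than $\Sigma$.
- Tame injections preserve dimension.
- A tame set with empty interior is Lebesgue-null.

We also use the following Sard theorem.

**Theorem A (Ioffe, 2007).** *Let $G:\mathbb R^n\rightrightarrows\mathbb R^r$ have a closed graph that is definable in an o-minimal structure. There is a definable set $Z\subset\mathbb R^r$ of dimension less than $r$ with the following property. If $y_0\notin Z$ and $y_0\in G(\theta)$, then for some $L$ and all $(\lambda,y)$ near $(\theta,y_0)$,*
$$\operatorname{dist}(\lambda,G^{-1}(y))\le L\operatorname{dist}(y,G(\lambda)).$$

*Proof of Proposition 1.* Definition 1 involves finitely many pairs $(S,A)$, so fix one. Let $r$ be the maximal rank of $D\varphi_S$ on $\Omega$. If $r=0$, then $\varphi_S$ is constant and $\lambda'=\lambda$ works. Assume $r\ge1$, and let $Y=\varphi_S(P)$.

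**Step 1: small subsets of $Y$ have null preimages.** First, $\dim Y\le r$. Otherwise some projection of $Y$ to $\mathbb R^{r+1}$ would have interior, contradicting the classical Sard theorem.

Since $\varphi$ is analytic and $\Omega$ is connected, the rank equals $r$ on a dense subset of $\Omega$. Thus the image under $\varphi_S$ of any nonempty open set contains an $r$-dimensional submanifold. It follows that if $Z$ is tame and $\dim Z<r$, then the tame set $P\cap\varphi_S^{-1}(Z)$ has empty interior and is null.

It is therefore enough to prove the required property whenever $z=\mu_S$ lies outside a tame set of dimension less than $r$.

**Step 2: local coordinates on $Y$.** Decompose $Y$ into cells. Discard the cells of dimension less than $r$ and the frontiers of all cells. A remaining point $z$ lies in an $r$-dimensional cell $\Sigma$ and in the closure of no other cell. So $Y$ coincides with $\Sigma$ near $z$. Let $h$ be a coordinate projection to $\mathbb R^r$ that is injective on $\Sigma$.

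**Step 3: lifting.** Define $G(\lambda)=\{h(\lambda_S)\}$ if $\lambda\in A$ and $\lambda_S\in\overline\Sigma$, and $G(\lambda)=\emptyset$ otherwise. Its graph is compact and tame. Let $Z_\Sigma$ be the set given by Theorem A. For each such cell, discard also $\Sigma\cap h^{-1}(Z_\Sigma)$, which has dimension less than $r$.

Suppose $z\in\Sigma$ has not been discarded, and let $\theta\in A$ satisfy $\theta_S=z$. If $\lambda\in A$ is near $\theta$ and $x\in\Theta$ has $x_S$ near $z$, then $\lambda_S,x_S\in\Sigma$. Theorem A and compactness give $\lambda'\in A$ with $h(\lambda'_S)=h(x_S)$ and
$$|\lambda'-\lambda|\le L\,|h(\lambda_S)-h(x_S)|\le L\,|\lambda_S-x_S|.$$
After shrinking the neighborhoods, $\lambda'_S$ is close enough to $z$ to lie in $\Sigma$. Injectivity of $h$ on $\Sigma$ then gives $\lambda'_S=x_S$. ∎

## B Proofs of the results on ties

In this appendix the true instance is $\lambda$, and the sums $m_i$ are centered at $\lambda_i$.

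### B.1 Proof of Theorem 3

An unsolvable $\lambda$ lies in every $\Lambda_j$, and hence in the closures of two different regions $O_j$ and $O_k$. The event "$\tau\le t$ and the answer is not $j$" has probability at most $\delta$ throughout $O_j$. The law of the first $t$ observations of each arm is continuous in total variation, so the same bound holds at $\lambda$. The same argument applies to $k$. The two events cover $\{\tau\le t\}$, so $\mathbb P_\lambda(\tau<\infty)\le2\delta$.

Let $L_t=\ell_t(\lambda)-\ell_t(\mu)$. A change of measure gives
$$\mathbb P_\lambda(\tau>t,\ L_t\le\log t)\le t\,\mathbb P_\mu(\tau>t).$$
Summed over $t=2^n$, the right side is at most $2\mathbb E_\mu[\tau]<\infty$. So, almost surely on $\{\tau=\infty\}$, we have $L_{2^n}>\log2^n$ for all large $n$.

Arms with $\lambda_i=\mu_i$ do not contribute to $L_t$. For every $\varepsilon>0$, the strong law applied to the other arms gives
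$$L_t\le(1+\varepsilon)\sum_iN_i(t)\,d_i(\lambda_i,\mu_i)+O(1).$$
The sum is nondecreasing in $t$, so the bound along powers of two extends to all $t$. Let $\varepsilon\to0$. ∎

### B.2 The oracle and the estimated gap near a tie

Let $x\in(0,1)^K$ have a unique best arm $a$. For $k\ne a$, put
$$G_k(w)=\min_u\{w_ad(x_a,u)+w_kd(x_k,u)\}.$$
The minimum is attained at $u_k=(w_ax_a+w_kx_k)/(w_a+w_k)$. We use these facts from Garivier and Kaufmann (2016, Lemmas 3 and 4, Theorem 5, Proposition 6).

- The oracle allocation $w^\star$ uniquely maximizes $\min_kG_k$, and its coordinates are positive.
- At $w^\star$, every $G_k$ equals $C^\star(x)$, and $\sum_{k\ne a}d(x_a,u_k)/d(x_k,u_k)=1$.
- Among the arms other than $a$, a larger mean receives at least as much weight.

Restricting the model to a cube containing $x$ does not change $w^\star$, because each $u_k$ lies between $x_k$ and $x_a$. Write $V=v(1-v)$.

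**Lemma 4.** *(a) For every $k$, $w_k^\star\le2w_a^\star$. In particular, $w^\star_a\ge1/(2K)$.*

*(b) Fix $\rho\in(0,v)$. Let $x_1,x_2\to v$ with $x_1\ne x_2$. Then, uniformly over $x_3,\dots,x_K\in(0,v-\rho]$, we have $w_1^\star,w_2^\star\to1/2$ and*
$$w_i^\star(x)=(1+o(1))\,\frac{(x_1-x_2)^2}{8V\,d(x_i,v)}\qquad(i\ge3).$$

*Proof.* (a) We recover the $1/e$ bound known for binary-input channels (Majani and Rumsey, 1991). Let $\beta=w_a^\star/(w_a^\star+w_k^\star)$ and $g=x_a-x_k$, and put $\sigma(s)=(x_k+sg)(1-x_k-sg)$. The function $\sigma$ is positive and concave on $[0,1]$, so $s/\sigma(s)$ is nondecreasing. The identity $d(y,u)=\int_y^u\frac{z-y}{z(1-z)}dz$ gives
$$d(x_k,u_k)=g^2\!\int_0^\beta\!\frac{s\,ds}{\sigma(s)}\le\frac{g^2\beta}{\sigma(\beta)}\,\beta,\qquad d(x_a,u_k)=g^2\!\int_\beta^1\!\frac{(1-s)\,ds}{\sigma(s)}\ge\frac{g^2\beta}{\sigma(\beta)}\Big(\log\frac1\beta-1+\beta\Big).$$
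The optimality condition implies $d(x_a,u_k)\le d(x_k,u_k)$. Hence $\beta\ge1/e$, and $w_k^\star\le(e-1)w_a^\star$.

(b) Assume $g=x_1-x_2>0$. Taylor expansion gives, uniformly in $w$,
$$G_2(w)=(1+o(1))\,\frac{g^2}{2V}\cdot\frac{w_1w_2}{w_1+w_2}.$$
Thus $C^\star(x)\le(1+o(1))g^2/(8V)$.

For the reverse inequality, give weight $(1-\varepsilon)/2$ to each of arms 1 and 2, and split the rest equally. Each $G_i$ with $i\ge3$ stays bounded away from zero, so $C^\star(x)\ge(1-\varepsilon-o(1))g^2/(8V)$. Therefore $C^\star(x)\sim g^2/(8V)$.

This forces $w_1^\star w_2^\star/(w_1^\star+w_2^\star)\to1/4$, so $w_1^\star,w_2^\star\to1/2$. For $i\ge3$ it follows that $w_i^\star\to0$ and $u_i\to v$. Finally,
$$w_i^\star\,d(x_i,u_i)\le G_i(w^\star)=C^\star(x)\le w_i^\star\,d(x_i,x_1),$$
and both divergences are uniformly asymptotic to $d(x_i,v)$. ∎

The next lemma is a quadratic strong law of a classical kind (see Wei, 1987). Let $\hat\lambda_i(s)$ be the empirical mean of arm $i$. Sums omit the initial terms in which it is undefined.

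**Lemma 5.** *Under (2), suppose a sampling rule satisfies $N_1(t)/t\to1/2$ and $N_2(t)/t\to1/2$ almost surely. Then, almost surely,*
$$\sum_{s\le t}\big(\hat\lambda_1(s)-\hat\lambda_2(s)\big)^2\sim4V\log t.$$

*Proof.* Let $M^{(k)}_s=m_k(N_k(s))$ and $M_s=M_s^{(1)}-M_s^{(2)}$. Then $M$ is a martingale whose increments $\epsilon_s$ are bounded by one. The strong law for each arm gives $\sum_{s\le t}\epsilon_s^2\sim Vt$. Summation by parts then gives $\sum_{s\le t}\epsilon_s^2/s\sim V\log t$. Telescoping $M_s^2/s$ yields
$$Q_t:=\sum_{s=2}^t\frac{M_{s-1}^2}{s(s-1)}=\sum_{s\le t}\frac{\epsilon_s^2}{s}+\sum_{s\le t}\frac{2M_{s-1}\epsilon_s}{s}-\frac{M_t^2}{t}.$$
The middle term is a martingale with predictable variation at most $4Q_t$, so it is $o(Q_t)+O(1)$ (Williams, 1991, §§12.13–12.14). The last term is $O(\log\log t)$ by the law of the iterated logarithm. Hence $\sum_{s\le t}M_s^2/s^2\sim V\log t$.

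The same argument gives $\sum_{s\le t}(M_s^{(k)})^2/s^2=O(\log t)$ for $k=1,2$. Moreover,
$$\hat\lambda_1(s)-\hat\lambda_2(s)=\frac{2M_s}{s}+o(1)\,\frac{|M_s^{(1)}|+|M_s^{(2)}|}{s}.$$
The triangle inequality in $\ell^2$ finishes the proof. ∎

### B.3 Proof of Theorem 4

Write $\bar d_i=d(\lambda_i,v)$ for $i\ge3$. All limits below hold almost surely.

**Plug-in tracking.** Every arm is pulled infinitely often. So the estimate converges to $\lambda$ and eventually equals the vector of empirical means. Lemma 4(b) extends by limits to estimates whose first two coordinates are equal. It gives $N_1(t)/t,N_2(t)/t\to1/2$ and, in free rounds,
$$w_{s,i}=(1+o(1))\,\frac{(\hat\lambda_1(s-1)-\hat\lambda_2(s-1))^2}{8V\bar d_i}.$$

There are $O(2^{\alpha n})$ forced rounds in $[2^n,2^{n+1})$, and the squared gap there is $O(n2^{-n})$. Removing these rounds therefore changes the sum in Lemma 5 by $O(1)$. Thus $\Psi_i(t)\sim\log t/(2\bar d_i)$, and Lévy's lemma gives Part 1.

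**Posterior tracking.** Let $\Pi_s$ be the posterior after round $s$, and let $\mathsf E_s$ denote expectation over $\theta\sim\Pi_s$. The conditional probability of pulling arm $i$ next is $\mathsf E_s[w_i^\star(\theta)]$.

*Step 1: consistency.* Suppose arm $k$ is pulled finitely often, and fix $z\in(v,1)$. Each arm's posterior either stops changing or concentrates at its true mean. Hence the posterior probability that $\theta_k>z>\max_{l\ne k}\theta_l$ stays bounded below. Lemma 4(a) and Lévy's lemma give a contradiction.

So $\Pi_s$ concentrates at $\lambda$. Lemma 4(b) then gives $N_1(t)/t,N_2(t)/t\to1/2$.

For positive integers $a,b$, we have $\mathbb P(\mathrm{Beta}(a,b)>z)=\mathbb P(\mathrm{Bin}(a+b-1,z)<a)$. With the Chernoff bound, this gives for fixed $z\in(\lambda_k,1)$
$$\Pi_s(\theta_k>z)\le\exp\big(-(1+o(1))\,N_k(s)\,d(\lambda_k,z)\big).\tag{8}$$
The symmetric bound holds for lower tails.

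*Step 2: exploration generated by the tie.* Let $q_s=\mathsf E_s[(\theta_1-\theta_2)^2]/(8V)$. For $k=1,2$, the posterior mean is $\hat\lambda_k(s)+O(1/s)$ and the posterior variance is $(2V+o(1))/s$. Therefore $q_s\ge(1+o(1))/(2s)$, and Lemma 5 gives
$$\sum_{s<t}q_s\sim\frac{4V\log t+4V\log t}{8V}=\log t.$$

Fix $\varepsilon>0$. Choose $\rho>0$ so that, for every $k\ge3$,
$$\lambda_k<v-\rho,\qquad(1/\bar d_k+\varepsilon)\,d(\lambda_k,v-\rho)>1.\tag{9}$$
Let $B=\{\max_{k\ge3}\theta_k>v-\rho\}$.

By (8), the posterior probability that $(\theta_1,\theta_2)$ lies outside a fixed neighborhood of $(v,v)$ is exponentially small in $s$, and hence is $o(q_s)$. Also $\mathsf E_s[\mathbf 1_{B^c}/d(\theta_i,v)]\to1/\bar d_i$, because the integrand is bounded and is continuous at $\lambda$. Lemma 4(b) and the independence of the posterior coordinates now give
$$\mathsf E_s[w_i^\star(\theta)\mathbf 1_{B^c}]=(1+o(1))\,q_s/\bar d_i.\tag{10}$$

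*Step 3: the remaining draws are negligible.* For $k\ge3$, define
$$X_k(t)=\sum_{s<t}\mathsf E_s\big[w_k^\star(\theta)\mathbf 1\{\theta_k>v-\rho\}\big].$$
On $B$, let $k$ maximize $\theta_k$ among the arms $k\ge3$. Then $w_i^\star\le2w_k^\star$ for every $i\ge3$. This follows from Lemma 4(a) if $k$ is the best arm of $\theta$, and from the monotonicity of the weights otherwise. Hence
$$X_i(t)\le\sum_{s<t}\mathsf E_s[w_i^\star(\theta)\mathbf 1_B]\le2\sum_{k\ge3}X_k(t).$$
Combining this with (10) and Lévy's lemma gives
$$(1+o(1))\Big(\frac{\log t}{\bar d_i}+X_i(t)\Big)\le N_i(t)\le(1+o(1))\Big(\frac{\log t}{\bar d_i}+2\sum_{k\ge3}X_k(t)\Big).\tag{11}$$

Suppose $s$ is large and $X_i(s)\ge\varepsilon\log s$. Then (8), (9) and the lower bound in (11) give
$$X_i(s+1)-X_i(s)\le\Pi_s(\theta_i>v-\rho)\le s^{-1-c}$$
for a fixed $c>0$. These increments are summable, and every increment is at most one. Considering the last $s\le t$ with $X_i(s)<\varepsilon\log s$, we obtain $X_i(t)\le\varepsilon\log t+O(1)$.

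This holds for every $i\ge3$. By (11), every limit point of $N_i(t)/\log t$ lies in $[1/\bar d_i,\ 1/\bar d_i+2K\varepsilon]$. Letting $\varepsilon\to0$ along a sequence proves Part 2. ∎
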